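# The Central Quantile Subspace Across Quantile Levels: Rigidity and Root-$n$ Estimation in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $\tau$th central quantile subspace is spanned by the fewest linear combinations of the predictors that determine the $\tau$th conditional quantile of a response. We show that, when the predictors have full support, this subspace cannot rotate with $\tau$: it is locally constant on a dense open set of levels. At each such level we estimate the whole subspace at the $\sqrt n$ rate, whatever its dimension, with only one derivative of the link function. The estimator needs neither the linearity condition nor an estimate of the central subspace. It is asymptotically normal, with covariance arbitrarily close to the semiparametric bound. If the conditional distribution function is smooth in the response, at most countably many levels are left out. We also show that an exceptional set is unavoidable, even for normal predictors, and that full support cannot be dropped.

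## 1 Introduction

A multi index quantile regression (MIQR) model states that the $\tau$th conditional quantile of $Y$ given $X\in\mathbb R^p$ depends on $d_\tau$ linear combinations of $X$. Their span is the $\tau$th central quantile subspace ($\tau$-CQS). The main theorem of Christou (2019a, Theorem 4.4) asserts that it can be estimated at the $\sqrt n$ rate for every $\tau$ and $d_\tau$. Its principal hypotheses are the linearity condition, a continuously differentiable conditional distribution function with Lipschitz density, and a $\sqrt n$-consistent estimate of the central subspace (CS).

Several other approaches are available. Kong and Xia (2012) treated a single index. Kong and Xia (2014) proved $\sqrt n$-consistency of a composite gradient estimator when the quantiles have smoothness greater than $3p/2+3$. Luo et al. (2014) derived the efficiency bound and proposed a one-step estimator, leaving its limit theory aside. Christou (2019b) transformed the predictors, and Lee and Hilafu (2022) proposed a method without tuning parameters. For the conditional mean, Hristache et al. (2001) and Dalalyan et al. (2008) obtained the $\sqrt n$ rate with two derivatives, for at most three and, up to logarithms, four indices. Yuan et al. (2023) allowed any number of indices when the density of $X$ is known. We know of no proof that a $\tau$-CQS of arbitrary dimension can be fully recovered at the $\sqrt n$ rate with a fixed amount of link smoothness.

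Our starting point is that quantile surfaces do not cross. In linear quantile regression on all of $\mathbb R^p$, this is well known to force parallel hyperplanes (Koenker 2005). We prove a nonparametric counterpart and use it for estimation. There are three results.

1. With full support, the $\tau$-CQS is locally constant on a dense open set of levels.
2. At those levels, one estimator is $\sqrt n$-consistent, exhaustive and nearly efficient, for every $d_\tau$ and every continuously differentiable link. The linearity condition is weakened to smoothness of the regression of $X$ on the index, and the CS is not used.
3. We add full support and exclude some levels, and neither restriction can be removed for any estimator. In particular, Theorem 4.4 of Christou (2019a) does not hold in the generality stated.

Section 2 studies the dependence of the $\tau$-CQS on $\tau$. Section 3 gives the estimator and the main theorem, Section 4 the lower bounds, and Section 5 an estimate of the dimension. Section 6 is a discussion. The assumptions and the longer proofs are in the Appendix.

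## 2 The $\tau$th Central Quantile Subspace as $\tau$ Varies

Let $F(y|x)$, $f(y|x)$ and $Q_t(x)$ be the conditional distribution function, density and $t$th quantile of $Y$ given $X=x$. Throughout Sections 2 and 3 we impose Assumptions 1 and 2 of Appendix A. The implicit function theorem then makes $Q_t(x)$ continuously differentiable in $(t,x)$.

The $t$-CQS $\mathcal S_t$ is the smallest column space of a matrix $B$ such that $Q_t(X)$ is a function of $B^\top X$ (Luo et al. 2014). Christou (2019a) asks instead that $Y$ and $Q_t(X)$ be independent given $B^\top X$. The definitions agree, because this independence makes $Q_t(X)$ the unique $t$th quantile of $Y$ given $B^\top X$. Thus
$$\mathcal S_t=\operatorname{span}\{\nabla Q_t(x):x\in\mathbb R^p\},$$
and $\mathcal S_t^\perp$ consists of the directions along which $Q_t$ is constant. Write $P_t$ for the orthogonal projection on $\mathcal S_t$ and $d_t$ for its dimension.

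Call $\tau$ **regular** if $\mathcal S_t=\mathcal S_\tau$ for all $t$ near $\tau$. Put $r=3(p+3)$, and call $\tau$ **flat** if
$$\Delta_\tau(s):=\sup_x\big|F(Q_\tau(x)+s\,|\,x)-F(Q_\tau(x)+s\,|\,P_\tau x)\big|=O(|s|^r),\qquad s\to0. \tag{2.1}$$
Here $F(\cdot|P_\tau x)$ means $F$ evaluated at the point $P_\tau x$.

**Theorem 2.1.**

(a) *Every $\tau\in(0,1)$ has a neighbourhood on which $\mathcal S_t\supseteq\mathcal S_\tau$.*

(b) *The regular levels form a dense open subset of $(0,1)$, and each of them is flat.*

(c) *If $F$ is $r$ times continuously differentiable in $y$ and $\partial_y^rF$ is bounded, then all but countably many levels are flat.*

**Proof:** (a) Otherwise there are $t_\nu\to\tau$ and $v_\nu\in\mathcal S_{t_\nu}^\perp$ such that $e_\nu=P_\tau v_\nu$ has length one. Passing to a subsequence, we may assume that $e_\nu\to e\in\mathcal S_\tau$ and that $t_\nu>\tau$. The case $t_\nu<\tau$ is symmetric. For all $x\in\mathbb R^p$ and $\lambda\in\mathbb R$,
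$$Q_\tau(x+\lambda e_\nu)=Q_\tau(x+\lambda v_\nu)\le Q_{t_\nu}(x+\lambda v_\nu)=Q_{t_\nu}(x).$$
In the limit, $Q_\tau(x+\lambda e)\le Q_\tau(x)$. Replacing $(x,\lambda)$ by $(x+\lambda e,-\lambda)$ gives equality. So the unit vector $e\in\mathcal S_\tau$ also lies in $\mathcal S_\tau^\perp$, a contradiction.

(b) Openness is immediate. In any open interval, choose $\tau$ to maximize $d_t$. By (a), it is regular.

Now suppose that $\mathcal S_t=\mathcal S_\tau$ for $|t-\tau|<\eta$, and let $|s|<\eta/\sup f$. Then $t=F(Q_\tau(x)+s|x)$ is within $\eta$ of $\tau$. Hence $Q_\tau(x)+s=Q_t(x)=Q_t(P_\tau x)$, and $\Delta_\tau(s)=0$.

(c) Each set $\{t:d_t=j\}$ has at most countably many isolated points. At any of its other points $\tau$, part (a) gives distinct $t_\nu\to\tau$ with $\mathcal S_{t_\nu}=\mathcal S_\tau$. For fixed $x$, the difference in (2.1) vanishes at the distinct points $s_\nu=Q_{t_\nu}(x)-Q_\tau(x)\to0$. By Rolle's theorem, its derivatives of order less than $r$ vanish at $0$. Taylor's formula gives $\Delta_\tau(s)\le2\sup|\partial_y^rF|\,|s|^r/r!$. ∎

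**Remark 2.2.** If $d_t$ is constant on an open interval, then so is $\mathcal S_t$, and every level in the interval is regular.

In a location-scale model, $Q_t=m+\sigma q_t$, where $q_t$ is the quantile of the error. A minor of the vectors $\nabla m(x)+q_t\nabla\sigma(x)$ is a polynomial of degree at most $p$ in $q_t$. Hence at most $p$ levels fail to be regular.

Regularity does not force $\mathcal S_\tau$ to equal the CS. Take $Y=m(X_1,\dots,X_d)+\varepsilon+\sigma(X)\max(\varepsilon,0)^2$, with $\varepsilon$ standard normal and $\sigma>0$. Every $\tau<1/2$ is regular with $d_\tau\le d$, while the CS can be $\mathbb R^p$.

## 3 Estimation of the $\tau$-CQS for a MIQR Model

Fix $\tau$ with $1\le d=d_\tau<p$. Write $P=P_\tau$, $Q=Q_\tau$, $f_\tau(x)=f(Q(x)|x)$ and $\xi(PX)=E(X|PX)$.

### 3.1 Population level

**Theorem 3.1.** *Let $a$ be a bounded vector-valued function, and suppose that $|g(PX)-Q(X)|\le\epsilon$ whenever $a(PX)\ne0$. Then*
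$$E\big[\{X-\xi(PX)\}\,a(PX)^\top\{I(Y\le g(PX))-\tau\}\big]$$
*is $O(\epsilon^r)$ at a flat level, and is zero for small $\epsilon$ at a regular level. At a flat level, $f_\tau(x)=f_\tau(Px)$.*

**Proof:** Where $a(PX)\neq0$, the conditional mean of the indicator given $X$ is within $\sup_{|s|\le\epsilon}\Delta_\tau(s)$ of a function of $PX$. Such a function is orthogonal to $X-\xi(PX)$. For the last claim, divide (2.1) by $|s|$ and let $s\to0$. ∎

Centering the predictors in this way gives a doubly robust equation for the mean (Ma and Zhu 2012). For a quantile, a bias of order $\epsilon^2$ generally remains even after the best centering, so the link has to be estimated faster than $n^{-1/4}$. At a flat level a very crude estimate is enough.

**Remark 3.2.** For $X\sim N(0,I_p)$, the iteration $\beta_j=E\{Q_\tau(Y|\beta_{j-1}^\top X)X\}$ of Christou (2019a) returns only multiples of $\beta_0$. Its candidate matrix therefore has rank at most one. To recover all directions we use gradients, following Samarov (1993), Xia et al. (2002) and Kong and Xia (2014).

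### 3.2 Sample level - Algorithm 1

Set
$$b=n^{-1/(p+3)},\qquad h=b^{1/5},\qquad \ell=h^{1/(4p)},\qquad k=20p(p+3),$$
so that $h^r=n^{-3/5}$ and $\ell^k=n^{-1}$. Choose three infinitely differentiable functions:

- a symmetric probability density $\varphi$ supported in the unit ball of $\mathbb R^p$, with $\varphi_h=h^{-p}\varphi(\cdot/h)$;
- a distribution function $H$ whose density is supported in $[-1,1]$;
- a radial function $K:\mathbb R^d\to[0,1]$ with $K(u)=1$ for $|u|\le1$ and $K(u)=0$ for $|u|\ge2$.

The density estimate below is a difference quotient as in Hendricks and Koenker (1992). The indicator is smoothed as in Horowitz (1998).

---

**Sample Level Algorithm 1:** Let $(Y_i,X_i)$, $i\le n$, be iid, and fix an integer $R_0\ge1$. Steps 1–3 use the first $\lceil n/\log n\rceil$ observations, called the pilot sample. The average over the remaining observations is denoted by $E_n$.

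1. Partition $\mathbb R^p$ into cubes of side $b$. Let $\tilde q_t(x)$ be the sample $t$th quantile of the responses in the cube containing $x$. Put
$$\hat q=\tilde q_\tau*\varphi_h,\qquad \tilde f=2\ell/(\tilde q_{\tau+\ell}-\tilde q_{\tau-\ell}).$$
Set $\tilde q_t$ and $\tilde f$ to zero where they are undefined.

2. Let $\hat M_\rho=\int_{|x|\le\rho}\nabla\hat q\,\nabla\hat q^\top dx$. Let $\hat R$ be the least integer $\rho\ge R_0$ for which the $d$th largest eigenvalue of $\hat M_\rho$ exceeds $\sqrt h$. Let $(\tilde B,\tilde B_\perp)$ be an orthogonal matrix of eigenvectors of $\hat M_{\hat R}$, with the leading $d$ in $\tilde B$.

3. For $u\in\mathbb R^d$, put
$$\hat g(u)=\hat q(\tilde Bu),\qquad \hat a(u)=K(u/\hat R)\,\tilde B^\top\{(\tilde f\,\nabla\hat q)*\varphi_\ell\}(\tilde Bu).$$

4. For a $(p-d)\times d$ matrix $\Theta$, put $U_\Theta=(\tilde B+\tilde B_\perp\Theta)^\top X$ and $W=\tilde B_\perp^\top X$. Let $\hat\xi_\Theta(u)$ be the local polynomial least squares fit of $W$ on $U_\Theta$ under $E_n$, with total degree $k-1$ and weights $K\{(U_\Theta-u)/\ell\}$.

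5. Identify $\Theta$ with $\operatorname{vec}\Theta$, and define
$$\Psi_n(\Theta)=\operatorname{vec}E_n\Big[\{W-\hat\xi_\Theta(U_\Theta)\}\,\hat a(U_\Theta)^\top\Big\{H\Big(\frac{\hat g(U_\Theta)-Y}{h}\Big)-\tau\Big\}\Big].$$
Starting at $0$, apply $\Theta\mapsto\Theta-\Psi_n'(0)^{-1}\Psi_n(\Theta)$ a total of $\lceil\log n\rceil$ times. Call the result $\hat\Theta$.

6. Report the orthogonal projection $\hat P$ on the columns of $\tilde B+\tilde B_\perp\hat\Theta$. If a step cannot be carried out, report an arbitrary projection.

---

Let $B$ and $B_\perp$ be orthonormal bases of $\mathcal S_\tau$ and $\mathcal S_\tau^\perp$. Let $R$ be the least integer, at least $R_0$, such that $\{\nabla Q(x):|x|\le R\}$ spans $\mathcal S_\tau$. Define
$$\kappa=K(B^\top X/R),\qquad Z^*=f_\tau(X)\operatorname{vec}\big[B_\perp^\top\{X-\xi(PX)\}\nabla Q(X)^\top B\big],\qquad J=E(\kappa Z^*Z^{*\top}).$$

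**Theorem 3.3.** *Suppose that Assumptions 1–3 of Appendix A hold and that $\tau$ is flat. Then $J$ is positive definite, $\|\hat P-P\|=O_p(n^{-1/2})$, and*
$$\sqrt n\operatorname{vec}(B_\perp^\top\hat PB)=J^{-1}\frac1{\sqrt n}\sum_{i=1}^n\kappa_iZ_i^*\{\tau-I(Y_i\le Q(X_i))\}+o_p(1).$$
*The limit is centered normal with covariance $\tau(1-\tau)J^{-1}E(\kappa^2Z^*Z^{*\top})J^{-1}$.*

**Proof:** See Appendix B.2. ∎

By Theorem 2.1, flatness holds automatically on a dense open set of levels. Under the condition of Theorem 2.1(c), it holds at all but countably many.

**Remark 3.4.** Suppose that $E|Z^*|^2<\infty$. As $R_0\to\infty$, the covariance tends to $\tau(1-\tau)\{E(Z^*Z^{*\top})\}^{-1}$ by dominated convergence. This is the efficiency bound of Luo et al. (2014, Theorem 2 and Corollary 2) for the model that restricts only the $\tau$th quantile. Their score centers $X$ at $E(f_\tau^2X|PX)/E(f_\tau^2|PX)$, which equals $\xi(PX)$ by Theorem 3.1.

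## 4 Limits of Root-$n$ Estimation

We now show that the exceptional levels can have almost full measure, and that bounded support can make almost every level of an interval unattainable. On a ball, $\mathcal S_t$ is the span of $\nabla Q_t$ over that ball.

**Theorem 4.1.** *Let $p=d+1$, $0<\eta<1/3$ and $\tau_0\in(\eta,1-\eta)$. Consider either of the following cases:*

(a) *$X\sim N(0,I_p)$, $d\ge5$ and $4/(d+4)<\alpha<1/2$;*

(b) *$X$ is uniform on the unit ball, $d\ge61$ and $9/20<\alpha<1/2$.*

*Let $\hat P_{n,t}$ be any estimators, jointly measurable in $t$ and the data. There are a conditional distribution of $Y$, not depending on $n$, and a compact set $\mathcal T\ni\tau_0$ of Lebesgue measure at least $1-3\eta$, such that:*

- *$F$ is continuously differentiable, $f$ is positive and Lipschitz in $(y,x)$, and the CS is $\mathbb R^p$;*
- *for $t\in\mathcal T$, $Q_t$ is bounded and Lipschitz and $d_t=d$;*
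- *for $t=\tau_0$ and for almost every $t\in\mathcal T$,*
$$\limsup_{n\to\infty}\Pr\big(\|\hat P_{n,t}-P_t\|>n^{-\alpha}\big)=1.$$

*In case (b), $\mathcal T=[\eta,1-\eta]$.*

**Proof:** See Appendix B.3. ∎

Both designs satisfy the linearity condition, and $I_p$ is an exact estimate of a basis of the CS. These laws therefore meet all the distributional hypotheses of Theorem 4.4 of Christou (2019a). In case (a) they also meet our Assumptions 1–3, so flatness cannot be omitted from Theorem 3.3.

## 5 Structural Dimension

Theorem 3.3 takes $d_\tau$ as known. If it is not, let $\hat d$ be the number of eigenvalues of $\hat M_{R_0}$ above $\sqrt h$. Suppose that the gradients of $Q$ on $\{|x|\le R_0\}$ span $\mathcal S_\tau$. This holds for all large $R_0$, and for every $R_0$ if $Q$ is analytic. By (B.1) below, $d_\tau$ eigenvalues have positive limits and the others are $O_p(h^8)$. Hence $\Pr(\hat d=d_\tau)\to1$, and Theorem 3.3 holds with $\hat d$ in place of $d$.

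## 6 Discussion

Under full support, a dimension reduction at one quantile level usually holds at the neighbouring levels as well. This removes the bias caused by an inaccurate link, so the smoothness required of the link does not grow with the dimension.

Theorem 3.3 concerns a fixed distribution and a fixed level, and we claim no uniformity. The tuning constants were chosen to keep the proof short, and we have not studied finite-sample performance. Nor have we optimized the dimensions in Theorem 4.1. It remains to find the largest $d_\tau$ for which the $\sqrt n$ rate is attainable at every level under normal predictors.

## Appendix A: Notation and Assumptions

**Notation:** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ may depend on the distribution, but not on $n$. "Smooth" means infinitely differentiable.

**Assumptions**

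1. $X$ has a density that is bounded away from zero on each compact subset of $\mathbb R^p$, and $E|X|^4<\infty$.
2. $F(y|x)$ is continuously differentiable on $\mathbb R\times\mathbb R^p$, and $f=\partial_yF$ is positive and bounded.
3. $E(X|P_\tau X)=\xi(P_\tau X)$ for a function $\xi$ with $k$ continuous derivatives.

Under full support, Assumption 2 follows from Assumption 3 of Christou (2019a), since a Lipschitz density is bounded. The linearity condition says that $\xi$ is affine. Our Assumption 3 also covers, for example, all finite mixtures of nondegenerate normal laws. We use four moments of $X$ where that paper uses two.

## Appendix B: Proof of Main Results

### B.1 Some Lemmas

**Lemma B.1.** *Under Assumptions 1 and 2, uniformly on each compact set,*
$$\begin{gathered}\hat q-Q=o_p(h),\qquad\nabla\hat q-\nabla Q=o_p(1),\qquad\nabla^2\hat q=O_p(h^{-1}),\\(I-P)\nabla\hat q=O_p(h^4),\qquad\tilde f-f_\tau=o_p(1).\end{gathered}\tag{B.1}$$
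*Moreover, $\Pr(\hat R=R)\to1$ and $\|\tilde B\tilde B^\top-P\|=O_p(h^4)$.*

**Proof:** Let $t\in\{\tau,\tau\pm\ell\}$. On compact sets $Q_t$ is Lipschitz and $f$ is bounded below. So, for $x,x'$ in the same cube and $C$ large,
$$F(Q_t(x)-Cb\,|\,x')\le t-b,\qquad F(Q_t(x)+Cb\,|\,x')\ge t+b.$$
By Chernoff's bound, with probability tending to one each of the $O(b^{-p})$ relevant cubes contains at least $cnb^p/\log n$ pilot points. Since $nb^{p+2}=n^{1/(p+3)}$, Hoeffding's inequality and a union bound give $\tilde q_t-Q_t=O_p(b)$ uniformly.

The $j$th derivatives of $\hat q-Q*\varphi_h$ are therefore $O_p(h^{5-j})$. The first four statements follow because $Q$ is continuously differentiable, $\varphi$ is symmetric and $\nabla Q\in\mathcal S_\tau$. The fifth follows from $b=o(\ell)$ and the continuity of $\partial_tQ_t(x)=1/f(Q_t(x)|x)$.

If $R_0\le\rho<R$, the gradients on $\{|x|\le\rho\}$ span a space of dimension less than $d$. The component of $\nabla\hat q$ orthogonal to that space is $O_p(h^4)$ for $|x|\le\rho-h$, and $O_p(1)$ on the remaining shell. So the $d$th eigenvalue of $\hat M_\rho$ is $O_p(h)$.

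On the other hand, $\hat M_R$ converges to a matrix of rank $d$, which proves $\Pr(\hat R=R)\to1$. If $\Lambda$ is the diagonal matrix of its $d$ leading eigenvalues, then $(I-P)\tilde B=(I-P)\hat M_R\tilde B\Lambda^{-1}=O_p(h^4)$. ∎

The output of Algorithm 1 is unchanged when $\tilde B$ and $\tilde B_\perp$ are multiplied on the right by orthogonal matrices. We may thus assume that $\tilde B-B$ and $\tilde B_\perp-B_\perp$ are $O_p(h^4)$. Put
$$\Theta_0=\tilde B_\perp^\top B(\tilde B^\top B)^{-1}=O_p(h^4),\qquad U=U_{\Theta_0},\qquad\mathcal N=\{\Theta:|\Theta-\Theta_0|\le h^{7/2}\}.$$
Then $\tilde B+\tilde B_\perp\Theta_0=B(\tilde B^\top B)^{-1}$ spans $\mathcal S_\tau$, and $P\tilde BU=PX$.

Until the end of Appendix B.2, expectations are conditional on the pilot sample. The variables $U$ and $PX$ then determine each other. Also $Q(X)=Q(\tilde BU)$, and $E(W|U)=\xi_0(U)$ with $\xi_0(u)=\tilde B_\perp^\top\xi(P\tilde Bu)$. By Lemma B.1, the $j$th derivatives of $\hat a$ are $O_p(\ell^{-j})$, and
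$$\sup_u\big|\hat a(u)-K(u/R)f_\tau(Bu)B^\top\nabla Q(Bu)\big|=o_p(1).\tag{B.2}$$

**Lemma B.2.** *Under Assumptions 1–3,*
$$\sup_{|u|\le2R}|\hat\xi_{\Theta_0}(u)-\xi_0(u)|=O_p(n^{-1/2}\ell^{-2d}).\tag{B.3}$$
*Let $Z_i(\Theta)=\operatorname{vec}[\{W_i-\hat\xi_\Theta(U_{\Theta,i})\}\hat a(U_{\Theta,i})^\top]$. Uniformly in $i$ and $\Theta\in\mathcal N$,*
$$|\partial_\Theta^jZ_i(\Theta)|\le O_p(\ell^{-3p})(1+|X_i|)^{j+1},\qquad j=0,1,2.\tag{B.4}$$

**Proof:** Let $z(v)$ list the monomials of degree less than $k$, starting with $1$. Then $\hat\xi_\Theta(u)^\top$ is the first row of $\Gamma^{-1}N$, where
$$\Gamma=\ell^{-d}E_n\{K(v)z(v)z(v)^\top\},\qquad N=\ell^{-d}E_n\{K(v)z(v)W^\top\},\qquad v=(U_\Theta-u)/\ell.$$
On a fixed cube in $\mathbb R^d$, every smooth $A$ satisfies $\sup|A|\le C\sum_{|\gamma|\le d}\int|\partial^\gamma A|$. Apply this to $\Gamma-E\Gamma$ and $N-EN$ at $\Theta_0$, and bound the mean absolute value of each derivative by its standard deviation. Both differences are $O_p(n^{-1/2}\ell^{-2d})=o_p(1)$, uniformly in $|u|\le2R$.

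The density of $U$ is bounded below on compact sets, so $E\Gamma\ge cI$. Taylor's formula gives $\xi_0(u+\ell v)^\top=z(v)^\top A(u)+O(\ell^k)$ for $|v|\le2$, where $A(u)$ is bounded and has first row $\xi_0(u)^\top$. Hence $E\{N-\Gamma A(u)\}=O(\ell^{k-d})=O(n^{-1}\ell^{-d})$. This proves (B.3).

For $j\le2$, the $j$th derivatives of $\Gamma$ and $N$ in $(u,\Theta)$ are uniformly $O_p(\ell^{-d-j})$, because $E_n|X|^3=O_p(1)$. As $\ell^{-d-1}h^{7/2}\to0$, we have $\Gamma^{-1}=O_p(1)$ on $\mathcal N$. The $j$th derivatives of $\hat\xi_\Theta(u)$ are thus $O_p(\ell^{-(j+1)d-j})$. The chain rule and $3d+2\le3p$ give (B.4). ∎

### B.2 Proof of Theorem 3.3

*Step 1: the matrix $J$.* Let $\gamma=B^\top\nabla Q(X)$. The quantities $\kappa$, $f_\tau(X)$ and $\gamma$ are functions of $PX$. For a $(p-d)\times d$ matrix $D$,
$$(\operatorname{vec}D)^\top J\operatorname{vec}D=E\{\kappa f_\tau^2\,(D\gamma)^\top\operatorname{Cov}(B_\perp^\top X|PX)\,D\gamma\}.$$
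The conditional covariance is positive definite almost surely, since $X$ has a density. If the expectation is zero, then $DB^\top\nabla Q$ vanishes on $\{|x|\le R\}$, and so $D=0$.

*Step 2: the estimating function at $\Theta_0$.* Write $\Psi_n=E_n(Z\psi)$, with $\psi(\Theta)=H[\{\hat g(U_\Theta)-Y\}/h]-\tau$. At $\Theta_0$, only observations with $|U|\le2R$ contribute. On a pilot event of probability tending to one, (B.1) gives $|\hat g(U)-Q(X)|\le h$ for all such $U$. Therefore
$$E\{\psi(\Theta_0)|X\}=\int\{F(\hat g(U)-hs\,|\,X)-\tau\}H'(s)\,ds=O(h).\tag{B.5}$$

Split $W-\hat\xi_{\Theta_0}(U)$ into $V=\tilde B_\perp^\top\{X-\xi(PX)\}$ and $(\xi_0-\hat\xi_{\Theta_0})(U)$. The second part depends only on the pilot sample and the predictors. Given these, by (B.3) and (B.5), its contribution to $\Psi_n(\Theta_0)$ has mean $O_p(n^{-1/2}\ell^{-2d}h)$ and standard deviation $O_p(n^{-1}\ell^{-2d})$. Both are $o_p(n^{-1/2})$.

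For the first part, consider the conditionally iid vectors
$$\operatorname{vec}\{V\hat a(U)^\top\}\psi(\Theta_0)-\kappa Z^*\{I(Y\le Q(X))-\tau\}.$$
Apply Theorem 3.1 to $\hat g(U)-hs$ and integrate against $H'(s)$. This shows that their mean is $O_p(h^r)=o_p(n^{-1/2})$.

Their second moment is $o_p(1)$. To see this, use (B.2), the identity $f_\tau(X)=f_\tau(PX)$, and $|U-B^\top X|\le o_p(1)|X|$. Also, $\psi(\Theta_0)+\tau$ differs from the indicator only when $|Y-Q(X)|\le2h$, an event of probability $O(h)$ given $X$. Consequently
$$\Psi_n(\Theta_0)=E_n\big[\kappa Z^*\{I(Y\le Q(X))-\tau\}\big]+o_p(n^{-1/2}).\tag{B.6}$$

*Step 3: the derivative.* At $\Theta_0$,
$$\Psi_n'=E_n(\psi\,\partial_\Theta Z)+E_n\Big[\frac1hH'\Big(\frac{\hat g(U)-Y}h\Big)Z\operatorname{vec}\{W\nabla\hat g(U)^\top\}^\top\Big].$$
Condition again on all the predictors. By (B.4), (B.5) and $E_n|X|^4=O_p(1)$, the first term has mean $O_p(\ell^{-3p}h)$ and standard deviation $O_p(\ell^{-3p}n^{-1/2})$. It is thus $o_p(1)$.

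In the second term, $|Z(\Theta_0)|\le O_p(1)(1+|X|)$ by (B.3). At a cost of $O_p(n^{-1/2}h^{-1})$, we can replace the factor $h^{-1}H'$ by its conditional mean $\int f(\hat g(U)-hs|X)H'(s)\,ds$. This differs from $f_\tau(X)$ by at most
$$\sup_{|s|\le2h}|f(Q(X)+s\,|\,X)-f_\tau(X)|,$$
which is bounded and tends to zero for every $X$. Dominated convergence, (B.1)–(B.3) and the law of large numbers give
$$\Psi_n'(\Theta_0)=E\{\kappa f_\tau Z^*\operatorname{vec}(B_\perp^\top X\gamma^\top)^\top\}+o_p(1)=J+o_p(1).$$
The last equality uses $E(Z^*|PX)=0$.

For $|U_\Theta|\le2R$ and $j\le2$, (B.1) gives $|\partial_\Theta^j\psi|\le O_p(h^{-j})(1+|X|)^j$. With (B.4), this yields $\sup_{\mathcal N}|\Psi_n''|=O_p(h^{-3})$. Since $\mathcal N$ has radius $h^{7/2}$,
$$\sup_{\Theta\in\mathcal N}\|\Psi_n'(\Theta)-J\|=o_p(1).\tag{B.7}$$

*Step 4: the iteration.* With probability tending to one, $0\in\mathcal N$. By (B.7), the map in Step 5 of the algorithm has Lipschitz constant $o_p(1)$ on $\mathcal N$. By (B.6), it moves $\Theta_0$ by $O_p(n^{-1/2})=o_p(h^{7/2})$. So, with probability tending to one, it maps $\mathcal N$ into itself and contracts by a factor of at most $1/e$. After $\lceil\log n\rceil-1$ iterations the error is $O_p(n^{-1/2})$, and the last iteration gives
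$$\hat\Theta-\Theta_0=-J^{-1}\Psi_n(\Theta_0)+o_p(n^{-1/2}).$$

The map $M\mapsto M(M^\top M)^{-1}M^\top$ is smooth near $B$. Its derivative at $B$ in the direction $B_\perp D$ is $B_\perp DB^\top+BD^\top B_\perp^\top$. Hence
$$\hat P-P=B_\perp(\hat\Theta-\Theta_0)B^\top+B(\hat\Theta-\Theta_0)^\top B_\perp^\top+o_p(n^{-1/2}).$$
The theorem now follows from (B.6) and the central limit theorem, because the pilot sample has size $o(n)$. ∎

### B.3 Proof of Theorem 4.1

We use mixtures over a fine partition, as in Birgé and Massart (1995) and Robins et al. (2009). Perturbations at successive scales are accumulated into one fixed law, in the spirit of Ritov and Bickel (1990). The symbols $U,W,h,\gamma$ are redefined in this subsection.

Write $X=(U,W)\in\mathbb R^d\times\mathbb R$. Let $\Pi(\theta)$ be the projection on the hyperplane orthogonal to $(-\theta,1)$. This map is bi-Lipschitz on $\{|\theta|\le1\}$. Put
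$$\gamma(v)=\sum_{j=1}^d\sin v_j,\qquad G_*(y|v)=\Phi(y-\gamma(v)),$$
where $\Phi$ is the standard normal distribution function. Choose $y_0$ so that $G_*(-y_0|v)<\eta/4$ and $G_*(y_0|v)>1-\eta/4$ for all $v$. Let $\chi$ be smooth, equal to $1$ on $[-y_0,y_0]$, and supported in $[-y_0-1,y_0+1]$.

Let $\phi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on $[-3/4,3/4]^d$, and supported in $[-1,1]^d$. For iid $\omega_j\in[-1/2,1/2]$, put
$$\zeta(z)=\sum_{j\in\mathbb Z^d}\omega_j\phi(z-j).$$
Then $|\zeta|\le2^d$, and each derivative of $\zeta$ is bounded uniformly in $\omega$. Let $\mu$ be the average of the point mass at $\tau_0$ and the uniform law on $[\eta,1-\eta]$.

*Step 1: reduction to one stage.* In each case we will define *states*, each of which determines a law $\mathsf P$ and a curve $\theta(t)$. Given a state and an integer $M$, we construct, for large $n$, new states with laws $\mathsf P_{m,\omega}$ and curves $\theta_m$, $1\le m\le M$. They have the following properties as $n\to\infty$.

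(i) Uniformly in $(m,\omega)$, the new states tend to the given state in a norm specified below. Their laws converge in total variation, and $\theta_m\to\theta$ uniformly.

(ii) Outside a set of levels of $\mu$-measure $o(1)$, the projections $\Pi(\theta_m(t))$ are more than $4n^{-\alpha}$ apart.

(iii) The $M$ mixtures $E_\omega\mathsf P_{m,\omega}^n$ are within total variation $o(1)$ of one common law.

At a level where the separation in (ii) holds, the events $\{\|\hat P_{n,t}-\Pi(\theta_m(t))\|\le2n^{-\alpha}\}$ are disjoint. By (iii), for every large $n$ some $(m,\omega)$ satisfies
$$\int\mathsf P_{m,\omega}^n\big(\|\hat P_{n,t}-\Pi(\theta_m(t))\|\le2n^{-\alpha}\big)\,\mu(dt)\le2/M.$$

At stage $\nu=1,2,\dots$, take $M=2^\nu$ and move to such a state. Choose $n=n_\nu>n_{\nu-1}$ so large that the changes in norm, in total variation and in $\Pi(\theta(\cdot))$ are at most $c_02^{-\nu}/n_{\nu-1}$. Here $n_0=1$ and $c_0<1$ is a small constant. The states converge, and the total change after stage $\nu$ is at most $2^{-\nu}/n_\nu$. The limit therefore satisfies
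$$\int\mathsf P^{n_\nu}\big(\|\hat P_{n_\nu,t}-\Pi(\theta(t))\|\le n_\nu^{-\alpha}\big)\,\mu(dt)\le3\cdot2^{-\nu}.$$
Summing over $\nu$ shows that the integrand tends to zero for $\mu$-almost every $t$. It remains to construct the states and to check that the limit has the stated properties, including $P_t=\Pi(\theta(t))$ on $\mathcal T$.

*Step 2: case (a).* A state is a triple $(G,\theta,\mathcal T)$. The vector $\theta$ is constant, $G(y|v,w)$ is a conditional distribution function with bounded derivatives of all orders, and
$$F(y|x)=G(y\,|\,u+\theta w,w).$$
The set $\mathcal T\subseteq[\eta,1-\eta]$ is a finite union of closed intervals with $\tau_0$ in its interior. For $t\in\mathcal T$, the solution $y=q_t(v)$ of $G(y|v,w)=t$ must not depend on $w$. The norm is $\sup(|G|+|\nabla G|+|\nabla\partial_yG|)$, with gradients in $(y,v,w)$.

Start with $\theta=0$, $\mathcal T=[\eta,1-\eta]$ and $G_0=G_*+\varrho(y)\sin w$. Here $\varrho\not\equiv0$ is smooth, supported in $[y_0+2,y_0+3]$, and so small that $\partial_yG_0$ is bounded away from zero there.

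At stage $\nu$, fix $c_1\in(2/(d+4),\alpha/2)$ and set
$$L=\log n,\qquad h=n^{-c_1},\qquad\epsilon=h/L,\qquad\delta=n^{-\alpha}L.$$
Let $T(w)=LT_1(w/L)$, where $T_1$ is smooth, compactly supported, and the identity on $[-1,1]$. Let $\beta$ be smooth and $1$-periodic with integral $1$ over a period. We require it to vanish outside the open intervals of length $2^{-\nu-1}\eta$ centered at the points of $\mathbb Z+1/2$. Take the $\omega_j$ uniform on $[-1/2,1/2]$, and define
$$\theta_m=\theta+m\delta e_1,\qquad\bar G_m(y|v,w)=G(y\,|\,v-m\delta T(w)e_1,w),$$
$$G_{m,\omega}=\bar G_m+\chi(y)\Big[\epsilon\zeta(v/h)+(\bar G_m-G)\Big\{\beta\Big(\frac{G-\tau_0}\epsilon+\zeta(v/h)\Big)-1\Big\}\Big].\tag{B.8}$$

The norm of $\bar G_m-G$ is $O(\delta L)$. Hence that of $G_{m,\omega}-G$ is $O(\epsilon/h+\delta L/\epsilon^2)=o(1)$. For $|y|\le y_0+1$, the density stays bounded below if $c_0$ is small. For $|y|>y_0+1$, every $G$ constructed is $G_0$ with $v$ shifted by a function of $w$. So all of them, and their limit, are distribution functions with positive densities.

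Let the new $\mathcal T$ consist of those $t$ for which $[t-2^d\epsilon,t+2^d\epsilon]\subseteq\mathcal T$ and $(t-\tau_0)/\epsilon$ lies outside the open intervals above. For large $n$ it has $\tau_0$ in its interior, and at most $2^{-\nu}\eta$ of measure is lost. For such $t$, put $y=q_{t-\epsilon\zeta(v/h)}(v)$, which does not depend on $w$. Then $\chi(y)=1$, the term $\beta$ in (B.8) vanishes, and $G_{m,\omega}=G+\epsilon\zeta=t$. We have therefore defined a state. Property (ii) holds because $\delta n^\alpha\to\infty$.

Let $\bar{\mathsf P}_m$ be the law with conditional distribution function $\bar G_m(y|u+\theta_mw,w)$ and conditional density $\bar f$. This function equals the current $F$ when $|w|\le L$. So $\bar{\mathsf P}_m^n$ is within total variation $n\Pr(|W|>L)=o(1)$ of $\mathsf P^n$.

The conditional density of $\mathsf P_{m,\omega}$ is $\bar f+\rho_\omega$, where $\rho_\omega$ vanishes for $|y|>y_0+1$, integrates to zero in $y$, and is $O(\epsilon+\delta L/\epsilon)=O(\epsilon)$. This completes (i). For each $z$, the variable $\zeta(z)$ has mean zero. It is also uniform modulo $1$, because some $\phi(z-j)$ equals $1$. The square bracket in (B.8) thus has mean zero, and $E_\omega\rho_\omega=0$.

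For an independent copy $\omega'$, put $D=\iint\rho_\omega\rho_{\omega'}/\bar f\;dy\,d\mathsf P_X$. Then $ED=0$, and the chi-square divergence of $E_\omega\mathsf P_{m,\omega}^n$ from $\bar{\mathsf P}_m^n$ is
$$E(1+D)^n-1\le Ee^{nD}-1.$$
Changing $(\omega_j,\omega_j')$ changes $D$ by at most $C\epsilon^2\pi_j$, where $\pi_j=\Pr\{(U+\theta_mW)/h-j\in[-1,1]^d\}$. We have $\sum_j\pi_j\le2^d$ and $\pi_j\le Ch^d$.

The bounded differences inequality (McDiarmid 1989) states that a centered function $D$ of independent variables, with coordinate oscillations $b_j$, satisfies $Ee^{\lambda D}\le\exp(\lambda^2\sum b_j^2/8)$. It extends to summable $b_j$ by passing to the limit. Thus $Ee^{nD}\le\exp(Cn^2\epsilon^4h^d)\to1$, which is (iii).

*Step 3: case (b).* A state is a pair $G(y|v)$, $\theta(t)$ with bounded derivatives of all orders, and the norm is the $C^2$ norm. Start with $G_*$ and a small $\theta$ that is not constant on $[\eta,1-\eta]$. For small $c_0$, all states satisfy $\sup|\nabla_vG|\sup|\theta'|<1/2$. Define $F(y|x)$ as the unique solution $t$ of
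$$t=G(y\,|\,u+\theta(t)w).\tag{B.9}$$
Then $f=\partial_yG/\{1-w\theta'(t)^\top\nabla_vG\}>0$. Also $Q_t(x)=q_t(u+\theta(t)w)$ for every $t$, where $q_t(v)$ is the quantile of $G(\cdot|v)$.

Set $h=n^{-1/30}$, $\epsilon=h^3$ and $\delta=n^{-\alpha}\log n$. Let the $\omega_j$ have a smooth density supported in $[-1/2,1/2]$. Let $\chi_1$ be smooth, equal to $1$ on $[\eta,1-\eta]$, and supported in $[\eta/2,1-\eta/2]$. Define
$$G_\omega=G+\epsilon\chi(y)\zeta(v/h),\qquad\theta_m(t)=\theta(t)+m\delta\chi_1(t)\cos\{(t-\tau_0)/\epsilon^2\}e_1.$$
The changes in norm are $O(h)$ and $O(\delta\epsilon^{-4})=o(1)$. The conditional densities converge uniformly and are unchanged for $|y|>y_0+1$, so (i) holds. The cosine is $1$ at $\tau_0$, and its modulus is below $C/\log n$ only on a set of measure $o(1)$. This gives (ii).

Let $F_\omega^\lambda$ solve (B.9) for the new state with $m\delta$ replaced by $\lambda\in[0,M\delta]$, and let $f^\lambda_\omega$ be its density. The derivatives of $G_\omega$ up to order three are bounded. Hence the derivatives of order $j=1,2,3$ of the right side of (B.9) in $(t,y,\lambda)$ are $O(\epsilon^{2-2j})$. Implicit differentiation gives the same bounds for $F_\omega^\lambda$ in $(y,\lambda)$. Therefore
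$$f_\omega^\lambda-f_\omega^0=\lambda\,\partial_y\partial_\lambda F_\omega^0+O(\delta^2\epsilon^{-4}),\qquad
\partial_\lambda F_\omega^0=\cos\Big(\frac{t-\tau_0}{\epsilon^2}\Big)\frac{\chi_1(t)\,w\,\partial_{v_1}G_\omega}{1-w\theta'(t)^\top\nabla_vG_\omega},$$
where $t=F_\omega^0(y|x)$. The difference of densities is zero for $|y|>y_0$, since $t$ is then outside the support of $\chi_1$.

Put $v_0(y,x)=u+\theta(F(y|x))w$, computed in the current state. For all $\omega$ and $\lambda$, the argument $v$ of $G_\omega$ at the solution of (B.9) is $v_0+O(\epsilon)$. Fix $(y,x)$ with $|y|\le y_0$, and let $j$ be a lattice point nearest to $v_0/h$. Then $\phi(v/h-j)=1$, and at $\lambda=0$,
$$\partial t/\partial\omega_j=\epsilon A_0,\qquad A_0=\{1-w\theta'(t)^\top\nabla_vG_\omega\}^{-1}\in[2/3,2].$$
Differentiating the formula for $\partial_\lambda F_\omega^0$ gives $\partial_y\partial_\lambda F_\omega^0=\epsilon^{-2}\operatorname{Re}(e^{it/\epsilon^2}A_1)$. The amplitudes $A_0,A_1$ are smooth functions of $t$ and of derivatives of $G_\omega$ of order at most two. They are bounded together with their $\omega_j$-derivatives, because each differentiation through $v/h$ brings a factor $O(\epsilon/h)$.

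Now integrate by parts three times in $\omega_j$, using $e^{it/\epsilon^2}=\epsilon(iA_0)^{-1}\partial_{\omega_j}e^{it/\epsilon^2}$. This gives $E_\omega\partial_y\partial_\lambda F_\omega^0=O(\epsilon)$. The mean densities $\bar f_m=E_\omega f_\omega^{m\delta}$ thus satisfy
$$\bar f_m-\bar f_0=O(\delta\epsilon+\delta^2\epsilon^{-4})=o(n^{-1/2}).$$
Since $\bar f_0$ is bounded below for $|y|\le y_0$, the one-observation chi-square divergences are $o(1/n)$. The corresponding $n$-fold product laws are therefore within total variation $o(1)$.

Finally, $f_\omega^{m\delta}(y|x)$ depends only on the $\omega_j$ with $v_0/h-j\in[-2,2]^d$. The mixture $E_\omega\mathsf P_{m,\omega}^n$ therefore has conditional density $\prod_i\bar f_m(y_i|x_i)$, unless two of the points $v_0(y_i,x_i)$ are within $4h$ in the maximum norm. Under the current law, $F(Y|X)$ is independent of $X$, so $v_0(Y,X)$ has a bounded density. Since $\bar f_m\le Cf$, the exceptional event has probability $O(n^2h^d)=o(1)$ under the product law. This proves (iii).

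*Step 4: the limit.* In both cases, convergence in the stated norm makes $F$ continuously differentiable and $f$ Lipschitz, and $f$ is positive. In case (a), let $\mathcal T$ be the intersection of the level sets from all stages. Its measure is at least $1-3\eta$. In case (b), let $\mathcal T=[\eta,1-\eta]$.

For $t\in\mathcal T$, passing to the limit gives $Q_t(x)=q_t(u+\theta(t)w)$ with $|q_t|\le y_0$. For small $c_0$, the gradient $\nabla q_t=-\nabla_vG/\partial_yG$ is uniformly close to $\nabla\gamma$, whose values on $\{|v|\le1/2\}$ span $\mathbb R^d$. Hence $Q_t$ is Lipschitz, $d_t=d$ and $P_t=\Pi(\theta(t))$.

The CS contains these hyperplanes. It is strictly larger in case (a) because $\partial_wG\not\equiv0$, and in case (b) because $\theta$ is not constant on $\mathcal T$. Both properties hold at the starting state and persist for small $c_0$. So the CS is $\mathbb R^p$. ∎
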